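# Limits of pole selection for Takenaka–Malmquist density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Takenaka–Malmquist (TM) estimator of Chen, Qian, Li, Mai and Zhang estimates a smooth density from $N$ observations with mean integrated squared error $O(N^{-1/2})$. We determine how small the error can be made by any choice of poles, even one that uses both the sample and the true density. For every density on the circle that is bounded away from zero and infinity, with Fourier coefficients $q_k$, the expected smallest squared error has exact order $\sum_k\min(1,|k|/N)|q_k|^2$. On a Sobolev ball of such densities of order $s>1/2$, with at most $n$ poles and $N^{1/(2s+1)}\le n\le N/\ln^2N$, its exact worst-case order is $N^{-1}(N/n)^{1/(2s)}$. For $s>1$, poles computed from the sample alone make the estimator asymptotically minimax on this ball, including the constant.

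**Keywords:** TM estimator; lower bound; oracle loss; Hardy space; Toeplitz operator; zeros of random analytic functions

## 1. Introduction

The tuning of density estimators has a long history. N. N. Chentsov [1] introduced orthogonal series estimators. The minimax rate for smoothness $s$ is $N^{-2s/(2s+1)}$, and S. Yu. Efroimovich and M. S. Pinsker [2] attained the exact constant by shrinking the empirical coefficients; see also [3]. A tuning rule is often compared with the parameter that minimizes the actual error for the given sample. C. J. Stone [4] proved that cross-validation asymptotically matches this benchmark for kernel estimators. L. Devroye and G. Lugosi [5] showed that no rule can match the best location-dependent bandwidth for all densities.

Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [6] proposed a series estimator whose tuning parameters are the poles $1/\bar a_k$ of a TM system. For three times continuously differentiable densities, their Theorem 3.2 gives the rate $N^{-1/2}$ with $n=\sqrt N$ poles satisfying

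$$\sum_{k=0}^n(1-|a_k|)^{-1}\le\Lambda n. \tag{1.1}$$

They also consider poles that depend on the density, and poles chosen from the data. They close by suggesting that better selection may improve the estimator.

We find the limit of all such improvements for densities bounded away from zero and infinity. In the setting just described, $N^{-1/2}$ cannot be improved while (1.1) is kept. Without (1.1), the best $\sqrt N$ poles give the worst-case order $N^{-11/12}$, and arbitrarily many poles give $N^{-1}$. These two rates are faster than the minimax rate $N^{-6/7}$. The poles attaining them must therefore use the true density, and the matching lower bounds cannot come from minimax theory. We know of no earlier bounds for this benchmark for TM estimators.

The upper bounds rest on one observation: the sampling noise disappears from the estimator when the $a_k$ are zeros of the Cauchy transform of that noise. For the uniform density this transform, rescaled, tends to the Gaussian power series whose zeros were studied by Y. Peres and B. Virág [7].

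Section 2 contains deterministic estimates. Section 3 states and proves the main theorems and gives a selection algorithm. Section 4 compares the rates. The Appendix proves an estimate on random zeros.

## 2. Takenaka–Malmquist system and Toeplitz operators

Let $m$ be normalized arc length on $\mathbb T=\partial\mathbb D$, let $\|\cdot\|$ be the norm of $L^2(m)$, and let $P_+$ be the projection onto $H^2$. We write $u_k$ for the Fourier or Taylor coefficients of $u$, and $\Pi_z$ for the Poisson kernel at $z$. Standard facts on Hardy spaces can be found in [8].

A parameter vector with $n$ poles is $a=(a_0,\dots,a_n)\in\mathbb D^{n+1}$ with $a_0=0$. Put

$$e_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j<k}\frac{z-a_j}{1-\bar a_jz},\qquad e_{-k}=\bar e_k,\qquad B(z)=\prod_{j=0}^n\frac{z-a_j}{1-\bar a_jz}.$$

For $X_1,\dots,X_N\in\mathbb T$ with empirical measure $\mu$, the TM estimator is

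$$\hat q_a=\sum_{k=-n}^n\hat c_ke_k,\qquad \hat c_k=\int\bar e_k\,d\mu .$$

This is (3.9)–(3.10) of [6], up to the normalization by $2\pi$ and a conjugation omitted there.

In this section the points $X_j$ are arbitrary, and $q\le M$ is any bounded probability density with respect to $m$. Set $\nu=\mu-q\,m$ and

$$F(z)=\int\frac{d\mu(\zeta)}{1-\bar\zeta z},\qquad g=P_+q,\qquad W(z)=F(z)-g(z)=\int\frac{d\nu(\zeta)}{1-\bar\zeta z}.$$

Both $F$ and $g$ have real part at least $1/2$ in $\mathbb D$, so they are outer. Also $W\in H^p$ for $p<1$, $W(0)=0$, and

$$\operatorname{Re}F=\tfrac12,\qquad \operatorname{Re}W=-\tfrac q2\qquad\text{a.e. on }\mathbb T. \tag{2.1}$$

For $\varphi\in H^\infty$ let $T_{\bar\varphi}u=P_+(\bar\varphi u)$. Then $\|T_{\bar\varphi}\|\le\|\varphi\|_\infty$ and $T_{\overline{\varphi\psi}}=T_{\bar\varphi}T_{\bar\psi}$. For a polynomial $u$ we have $T_{\bar\varphi}u=\sum_k\bar\varphi_kS^ku$, where $S$ is the backward shift. This finite sum defines $T_{\bar\varphi}u$ for every holomorphic $\varphi$, and the product rule persists. Since $q-g$ has only negative frequencies,

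$$T_{\bar\varphi}g=P_+(\bar\varphi q),\qquad \|T_{\bar\varphi}g\|\le M\|\varphi\|\qquad(\varphi\in H^\infty). \tag{2.2}$$

For holomorphic $u$, let $P_Bu$ be the element of $H^2\ominus BH^2=\operatorname{span}(e_0,\dots,e_n)$ that interpolates $u$ at the zeros of $B$, with multiplicities. On $H^2$ this is the orthogonal projection, and $u-P_Bu=BT_{\bar B}u$. This error formula is classical; see [9, Section 4]. The Christoffel–Darboux formula gives

$$\sum_{k=0}^n\hat c_ke_k=F-BV=P_BF,\qquad V(z)=\int\frac{\overline{B(\zeta)}\,d\mu(\zeta)}{1-\bar\zeta z}.$$

Hence $\hat q_a-q=2\operatorname{Re}R$, where $R=P_BF-g$ vanishes at $0$ and

$$R=W-BV=P_BW-BT_{\bar B}g. \tag{2.3}$$

The last two terms are orthogonal, so

$$\tfrac12\|\hat q_a-q\|^2=\|R\|^2=\|P_BW\|^2+\|T_{\bar B}g\|^2. \tag{2.4}$$

Write $W=IO$ for the inner–outer factorization. The choice $B=I$ removes the first term of (2.4), and the next lemma shows that it is admissible.

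**Lemma 2.1**
*The function $I$ is a Blaschke product of degree at most $N$, with $I(0)=0$. If $q\ge\beta>0$, then $\|T_{\bar I}u\|\le\frac2\beta\|T_{\bar W}u\|$ for every polynomial $u$.*

*Proof.* The functions $\Theta=1-1/F$ and $b=1-1/g$ are bounded by $1$. By (2.1), $\Theta$ is a Blaschke product of degree at most $N$; it is the inner function with Clark measure $\mu$. Since $W=Fg(\Theta-b)$, the inner factor of $\Theta-b$ is $I$.

If $\dim(H^2\ominus IH^2)>N$, this space contains some $\Theta v$ with $0\ne v\in H^2$. Then

$$0=\langle(\Theta-b)v,\Theta v\rangle=\int(1-b\bar\Theta)|v|^2dm .$$

Taking real parts gives $b=\Theta$, so $W=0$, contrary to (2.1). This proves the degree bound. Finally, (2.1) gives $\|1/O\|_\infty\le2/\beta$, and $I=W\cdot(1/O)$. □

For the lower bounds, let $G$ be the outer function with $|G|=|W|+M$ on $\mathbb T$, and put $J=W/G$. Then $\|J\|_\infty\le1$, and $J$ does not depend on the poles.

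**Lemma 2.2**
*For every parameter vector, $\|T_{\bar J}g\|\le3\|R\|$.*

*Proof.* Let $\psi$ be outer with $\psi(0)>0$ and $|\psi|=(1+|R|/(2M))^{-1}$ on $\mathbb T$. Since $|1-e^w|\le|w|$ for $\operatorname{Re}w\le0$,

$$\|1-\psi\|\le\|\log\psi\|\le\sqrt2\,\big\|\ln|\psi|\big\|\le\|R\|/M. \tag{2.5}$$

On $\mathbb T$ define $\Phi=\psi\,(|W|^2-|V|^2)/G$. By (2.3), $|V|=|W-R|$, so

$$|\Phi|\le\frac{|R|(2|W|+|R|)}{(|W|+M)(1+|R|/(2M))}\le2|R|.$$

By (2.1), $|W|^2=-qW-W^2$. Moreover, $\bar V$ agrees on $\mathbb T$ with $V^*(z)=N^{-1}\sum_jB(X_j)z/(z-X_j)$. Thus

$$\Phi=-qJ\psi-H,\qquad H=\psi\,(W^2+VV^*)/G .$$

The function $H$ lies in $H^p$ for $p<1/2$, vanishes at $0$, and has boundary values in $L^2$. By Smirnov's theorem, $H\in zH^2$. So (2.2) gives $P_+\bar\Phi=-T_{\overline{J\psi}}\,g$, whence $\|T_{\overline{J\psi}}\,g\|\le2\|R\|$. By (2.2) and (2.5), $\|T_{\overline{J(1-\psi)}}\,g\|\le\|R\|$. Adding the two bounds completes the proof. □

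**Lemma 2.3**
*For $z\in\mathbb D$, $|G(z)|\le5(|W(z)|+M)$.*

*Proof.* Fix $z$, and put $w=\frac12+i\operatorname{Im}g(z)$, $F_*=F-w+M$ and $g_*=g-w$. The function $F_*$ is outer. On $\mathbb T$, $F-w$ is purely imaginary, so

$$|W|+M\le2|F_*|+|g_*|\le|F_*|\,(2+|g_*|/M).$$

We have $\operatorname{Re}g_*=q/2$ on $\mathbb T$ and $0\le g_*(z)\le M/2$. As $\int g_*^2\Pi_z\,dm=g_*(z)^2\ge0$, it follows that $\int|g_*|^2\Pi_z\,dm\le M^2/2$. Jensen's inequality now gives $|G(z)|\le3|F_*(z)|$. Finally, $F_*(z)=W(z)+M+g_*(z)$. □

We also need a form of Wolff's theorem on ideals, due to V. A. Tolokonnikov [10].

**Proposition 2.4**
*Let $\tau,f_1,f_2,\ldots\in H^\infty$ satisfy $|\tau|\le(\sum_i|f_i|^2)^2\le1$ in $\mathbb D$. Then $\tau=\sum_if_ih_i$, where the $h_i$ are holomorphic and $\sum_i|h_i|^2$ is bounded in $\mathbb D$ by an absolute constant.*

This is the case $\psi(x)=e^{-x}$ of S. Treil's [11, Theorem 0.1]. For the bound on the solution, see also [12, Section 2]. That bound is independent of the number of functions, so it passes to sequences by dilation and normal families.

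## 3. Takenaka–Malmquist estimators with the best poles

Now let $X_1,\dots,X_N$ be i.i.d. with density $q$. Fix $0<\beta<1<M$ and $L>0$, and define the classes of densities

$$\mathcal Q=\{q:\beta\le q\le M\},\qquad \mathcal F_s=\Big\{q\in\mathcal Q:\sum_k|k|^{2s}|q_k|^2\le L^2\Big\}.$$

The positive constants $c,C$, and those implied by $\asymp$, depend only on $\beta,M$ and, where these occur, on $s,L,\Lambda$. Define the oracle loss

$$\mathcal L_{n,N}(q)=E\inf\big\{\|\hat q_a-q\|^2: a\text{ has at most }n\text{ poles}\big\}.$$

For $n=\infty$, any finite number of poles is allowed. The infimum lies inside the expectation, so $\mathcal L_{n,N}$ bounds from below the risk of every selection rule that uses at most $n$ poles.

### 3.1. Exact orders of the oracle loss

The first theorem concerns an individual density and any number of poles.

**Theorem 3.1**

1. *For every $q\in\mathcal Q$ and $N\ge1$,*
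$$\mathcal L_{\infty,N}(q)\asymp\sum_{k\in\mathbb Z}\min\Big(1,\frac{|k|}N\Big)|q_k|^2 .$$
2. *For $q\in\mathcal Q$, let $a^*$ list the zeros of $W$ in $\mathbb D$. Then $a^*$ has at most $N-1$ poles, and for every sample*
$$\|\hat q_{a^*}-q\|\le3(1+2M/\beta)\inf_a\|\hat q_a-q\|.$$
3. *If $q$ is a bounded nonconstant density, possibly with zeros, and $\sum_k|k||q_k|^2<\infty$, then $\liminf_{N\to\infty}N\mathcal L_{\infty,N}(q)>0$.*

Thus, for nonconstant $q\in\mathcal Q$, the oracle loss is never $o(1/N)$. It is $O(1/N)$ if and only if $\sum_k|k||q_k|^2<\infty$.

The second theorem gives the cost of limiting the number of poles.

**Theorem 3.2**
*Let $s>1/2$, $N\ge3$ and $N^{1/(2s+1)}\le n\le N/\ln^2N$. Then*

$$\sup_{q\in\mathcal F_s}\mathcal L_{n,N}(q)\asymp\frac1N\Big(\frac Nn\Big)^{1/(2s)}.$$

*The lower bound holds throughout $N^{1/(2s+1)}\le n\le N$.*

The third theorem shows that (1.1) prevents any gain from cancelling the noise.

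**Theorem 3.3**
*Let $\Lambda\ge2$. There are $c>0$ and $n_0$ such that, for every $q\in\mathcal Q$ and $n_0\le n\le N$,*

$$E\inf\big\{\|\hat q_a-q\|^2:a=(a_0,\dots,a_n)\text{ satisfies (1.1)}\big\}\ge c\,n/N .$$

We begin with some moment estimates. A variance is the least mean square distance to a constant. So, for $q\in\mathcal Q$ and bounded $v$,

$$\frac\beta N\|v-v_0\|^2\le E\Big|\int v\,d\nu\Big|^2=\frac{\operatorname{Var}v(X_1)}N\le\frac MN\|v-v_0\|^2. \tag{3.1}$$

For a polynomial $u$, the $l$th coefficient of $T_{\bar W}u$ is $\int S^lu\,d\nu$. Therefore

$$E\|T_{\bar W}u\|^2=\frac1N\sum_{l\ge0}\operatorname{Var}(S^lu)(X_1)\asymp\frac1N\sum_kk|u_k|^2. \tag{3.2}$$

Let $d=1-|z|$ and $Z=\int v\,d\nu$. Then $(W(z),Z)$ is an average of $N$ independent copies of a centered pair $(\xi,\eta)$ with $|\xi|\le2|z|/d$. Expanding the product gives

$$E|W(z)Z|^2\le\frac{E|\xi\eta|^2}{N^3}+\frac{3E|\xi|^2E|\eta|^2}{N^2}\le\Big(\frac{4|z|^2}{(Nd)^2}+\frac{3M|z|^2}{Nd}\Big)E|Z|^2. \tag{3.3}$$

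This last estimate needs only $q\le M$.

**Lemma 3.4**
*For $q\in\mathcal Q$ and $z\in\mathbb D$,*

$$\mathbb P\Big(|W(z)|^2\ge c\min\Big(1,\frac{|z|^2}{Nd}\Big)\Big)\ge c .$$

*Proof.* Suppose first that $Nd<\delta$, where $\delta<1/2$ is chosen below. Let $\Gamma$ be the arc of measure $1/(4MN)$ centered at $z/|z|$. With probability at least $3/4$ it contains no observation. Also

$$E\int_{\mathbb T\setminus\Gamma}\Pi_z\,d\mu\le CNd\le\beta/8$$

if $\delta$ is small. By Markov's inequality, $\int\Pi_z\,d\mu\le\beta/2$ with probability at least $1/2$. On this event, $2\operatorname{Re}W(z)=\int\Pi_z\,d\nu\le-\beta/2$.

If $Nd\ge\delta$, then (3.1) and (3.3) give $E|W(z)|^2\asymp|z|^2/(Nd)$ and $E|W(z)|^4\le C(E|W(z)|^2)^2$. The Paley–Zygmund inequality finishes the proof. □

**Lemma 3.5**
*Let $q\in\mathcal Q$ and $1\le K\le n\le N$. Let $z_1,\dots,z_K$ be the roots of $z^K=1/2$, and put $[u]_p=(K^{-1}\sum_j|u(z_j)|^p)^{1/p}$. Let $\Delta$ be the supremum of $|\nu(\Gamma)|$ over unions $\Gamma$ of at most $n$ arcs. Then*

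$$E\Delta\le C\sqrt{n/N},\qquad E\big([W]_{2/5}^{2/5}\big)\ge c\,(K/N)^{1/5}. \tag{3.4}$$

*Moreover, every parameter vector with at most $n$ poles satisfies*

$$[W]_{2/5}\le C\big(\|P_BW\|+[B]_2\,\Delta\big). \tag{3.5}$$

*Proof.* Unions of $n$ arcs form a class of Vapnik–Chervonenkis dimension $O(n)$. The first bound in (3.4) is the standard uniform deviation bound for such a class [13, Chapters 3 and 4]. The second follows from Lemma 3.4, because $|z_j|\ge1/2$ and $1/(2K)\le1-|z_j|\le1/K$.

By (2.2) and (2.3), $W=P_BW+BY$, where $Y(z)=\int(1-\bar\zeta z)^{-1}\overline{B(\zeta)}\,d\nu(\zeta)$. Hölder's inequality gives

$$[W]_{2/5}\le C\big([P_BW]_2+[B]_2[Y]_{1/2}\big).$$

Put $\rho=2^{-1/(2K)}$. Then $K^{-1}\sum_j\Pi_{z_j/\rho}(\zeta)=\Pi_{1/\sqrt2}(\zeta^K)\le6$. By subharmonicity, $[u]_p^p\le6\int|u(\rho\zeta)|^pdm$ for holomorphic $u$. In particular, $[P_BW]_2\le\sqrt6\,\|P_BW\|$.

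Next, $Y(\rho\,\cdot)=P_+(\Pi_\rho*(\bar B\nu))$. Kolmogorov's inequality $\|P_+f\|_{L^{1/2}}\le C\|f\|_{L^1}$ therefore gives

$$[Y]_{1/2}\le C\sup_{|\phi|\le1}\Big|\int\bar B\,(\Pi_\rho*\phi)\,d\nu\Big|.$$

Let $v$ be the real or imaginary part of $\bar B(\Pi_\rho*\phi)$. Then $|v|\le1$, and its total variation is at most $2\pi(n+1)+CK\le Cn$. If $\{v>t\}$ consists of $k(t)$ arcs, Banach's indicatrix formula gives $\int_{-1}^1k(t)\,dt\le Cn$. Hence

$$\Big|\int v\,d\nu\Big|=\Big|\int_{-1}^1\nu(v>t)\,dt\Big|\le\int_{-1}^1\Big(1+\frac{k(t)}n\Big)\Delta\,dt\le C\Delta .$$

This proves (3.5). □

**Proof of Theorem 3.1**

Since $P_IW=0$, (2.4) gives $\|\hat q_{a^*}-q\|^2=2\|T_{\bar I}g\|^2$. We have $I=J\cdot(G/O)$ and $\|G/O\|_\infty\le1+2M/\beta$. So part 2 follows from Lemmas 2.1 and 2.2.

For the other parts, put $u=\sum_{0\le k<5N}q_kz^k$.

*Upper bound.* Lemma 2.1 gives $\|T_{\bar I}g\|\le\frac2\beta\|T_{\bar W}u\|+\|g-u\|$. Squaring and using (3.2) proves the upper bound in part 1.

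*Lower bound, low frequencies.* The polynomials $h=T_{\bar J}u$ and $y=T_{\bar W}u=T_{\bar G}h$ have degree less than $5N$. With $r=e^{-1/N}$,

$$\|y\|^2=\sum_{k<5N}h_k\overline{(Gy)_k}\le e^5\|h\|\Big(\int|G(r\zeta)y(r\zeta)|^2dm\Big)^{1/2}.$$

For fixed $z$ with $|z|=r$, the variable $y(z)$ has the form $\int v\,d\nu$, and $Nd\ge1/2$. So Lemma 2.3 and (3.3) give $E|G(z)y(z)|^2\le CE|y(z)|^2$. Taking expectations above and applying the Cauchy–Schwarz inequality, we obtain $E\|y\|^2\le CE\|h\|^2$. By Lemma 2.2,

$$E\|T_{\bar W}u\|^2\le C\big(\mathcal L_{\infty,N}(q)+\|g-u\|^2\big). \tag{3.6}$$

This step used only $q\le M$.

*Lower bound, high frequencies.* By Lemmas 2.3 and 3.4, $E|J(z)|^2\ge c\min(1,|z|^2/(Nd))$. Since $|z|^{5N}\le|z|^4e^{-Nd}\le|z|^4\min(1,(Nd)^{-2})$, we obtain

$$c|z|^{5N}\le\big(E|J(z)|^2\big)^2\le1,\qquad z\in\mathbb D .$$

Let $(\chi_i)$ be a real orthonormal basis of the square integrable functions of the sample, and put $f_i=E(\chi_iJ)\in H^\infty$. Parseval's identity gives

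$$\sum_i|f_i(z)|^2=E|J(z)|^2,\qquad \sum_i\|T_{\bar f_i}g\|^2=E\|T_{\bar J}g\|^2 .$$

By Proposition 2.4, $z^{5N}=\sum_if_i\varphi_i$ with holomorphic $\varphi_i$ and $\sum_i|\varphi_i|^2\le C$. The series converges boundedly in $\mathbb D$. So, for $v\in H^2$,

$$|\langle S^{5N}g,v\rangle|=\Big|\sum_i\langle T_{\bar f_i}g,\varphi_iv\rangle\Big|\le C\big(E\|T_{\bar J}g\|^2\big)^{1/2}\|v\| .$$

By Lemma 2.2, $\|g-u\|^2=\|S^{5N}g\|^2\le C\mathcal L_{\infty,N}(q)$. Together with (3.6) and (3.2), this proves the lower bound in part 1.

*Part 3.* Here $N\|g-u\|^2\to0$. The equality in (3.2) gives

$$NE\|T_{\bar W}u\|^2\ge\operatorname{Var}u(X_1)\to\operatorname{Var}g(X_1).$$

The limit is positive, because a nonconstant $H^2$ function is not constant on a set of positive measure. Now apply (3.6). □

**Proof of Theorem 3.2**

Put $K=\lceil(N/n)^{1/(2s)}\rceil$. Then $K\le n$ and $K^{-2s}\asymp n/N$. We must show that the supremum has order $K/N$.

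*Lower bound.* Let $\epsilon=c_0K^{-s}$ and

$$q(e^{ix})=1+2\epsilon\sum_{l\ge1}2^{-l}\cos(lKx). \tag{3.7}$$

For a small constant $c_0$, this density belongs to $\mathcal F_s$. With the points $z_j$ of Lemma 3.5, and using $B(0)=0$, we have

$$g(z)=1-\epsilon+\frac\epsilon K\sum_j\frac1{1-\bar z_jz},\qquad T_{\bar B}g(z)=\frac\epsilon K\sum_j\frac{\overline{B(z_j)}}{1-\bar z_jz}.$$

The discrete Parseval identity, applied to the first $K$ Taylor coefficients, gives $\|T_{\bar B}g\|\ge\frac\epsilon2[B]_2$.

Let $\ell$ be the infimum of $\|\hat q_a-q\|$ over vectors with at most $n$ poles. By (2.4) and (3.5), $[W]_{2/5}\le C\ell\,(1+\Delta/\epsilon)$. By (3.4), $E\Delta/\epsilon\le C$, and Hölder's inequality gives

$$c\,(K/N)^{1/5}\le C(E\ell^2)^{1/5}\big(E(1+\Delta/\epsilon)^{1/2}\big)^{4/5}\le C(E\ell^2)^{1/5}.$$

Hence $\mathcal L_{n,N}(q)\ge cK/N$.

*Upper bound.* Let $q\in\mathcal F_s$. If $n<2K$, the choice $B=z^K$ has risk at most $C(K/N+K^{-2s})\le CK/N$. So assume $n\ge2K$.

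Take independent standard complex Gaussian variables $\gamma_0,\gamma_1$, independent of the sample, and put

$$U(z)=S^KW(z)+N^{-1}(\gamma_0+\gamma_1z). \tag{3.8}$$

This extra randomness is harmless, since we are bounding an infimum from above. Proposition A.2 provides a random Blaschke product $A$ of degree at most $n/2$ that divides $U$ and satisfies

$$E|A(z)|^2\le Ck/n\qquad\text{for }|z|=1-1/k,\ k\ge K. \tag{3.9}$$

Take $B=z^KA$, whose degree is at most $n$. Since $B$ divides $z^KU$, and $W-z^KU$ is a polynomial,

$$E\|P_BW\|^2\le E\|W-z^KU\|^2\le MK/N+2N^{-2}.$$

It remains to bound $T_{\bar B}g=T_{\bar A}S^Kg$. Let $u$ be a fixed polynomial of degree at most $k$, where $k\ge2K$, and let $r=1-1/k$. For $v\in H^2$ we have $\langle u,Av\rangle=\int u(\zeta/r)\overline{A(r\zeta)v(r\zeta)}\,dm$. Hence, by (3.9),

$$E\|T_{\bar A}u\|^2\le\int|u(\zeta/r)|^2E|A(r\zeta)|^2dm\le C\frac kn\|u\|^2 .$$

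Split $S^Kg$ into the blocks coming from the frequencies of $g$ in $[2^{j-1}K,2^jK)$, $j\ge1$. The $j$th block has degree less than $2^jK$ and norm at most $C(2^jK)^{-s}$. Since $s>1/2$,

$$\big(E\|T_{\bar B}g\|^2\big)^{1/2}\le Cn^{-1/2}\sum_{j\ge1}(2^jK)^{1/2-s}\le C\sqrt{K^{1-2s}/n}\le C\sqrt{K/N}.$$

The result follows from (2.4). □

**Proof of Theorem 3.3**

By the Cauchy–Schwarz inequality, (1.1) implies $\sum_k(1-|a_k|)\ge n/\Lambda$. Also

$$1-\Big|\frac{z-a_k}{1-\bar a_kz}\Big|^2\ge(1-|a_k|)(1-|z|).$$

So $[B]_2\le e^{-n/(4\Lambda K)}$ in the notation of Lemma 3.5. Take $K=\lceil\delta n\rceil$, where $0<\delta<1$ and $n\ge1/\delta$. Let $\ell$ be the infimum of $\|\hat q_a-q\|$ under (1.1). Then (2.4), (3.4), (3.5) and Jensen's inequality give

$$c\sqrt{\delta n/N}\le E[W]_{2/5}\le CE\ell+Ce^{-1/(8\Lambda\delta)}\sqrt{n/N},$$

with constants independent of $\delta$. For small $\delta$, the last term is at most half of the left side. Hence $E\ell^2\ge(E\ell)^2\ge cn/N$. □

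### 3.2. Algorithm for choosing the poles from the sample

The vector $a^*$ depends on $q$. Replacing $q$ by a pilot estimate gives a rule that uses only the data, and the resulting TM estimator inherits the accuracy of the pilot.

**Algorithm.** Let $s>1$, an integer $1\le K\le N$ and any estimator $\tilde q$ be given.

**Step 1.** Replace $\tilde q$ by its $L^2$ projection onto the closed convex set $\mathcal F_s$.

**Step 2.** Form $p$ from $\tilde q$ by replacing the Fourier coefficients with $|k|<K$ by those of $\mu$.

**Step 3.** If $p\ge\beta/2$ on $\mathbb T$, let $\hat a$ list the zeros of $F-P_+p$ in $\mathbb D$. Otherwise let $\hat a$ list the zeros of $z^K$.

**Theorem 3.6**
*Let $s>1$. The vector $\hat a$ has at most $N-1$ poles, and for every $q\in\mathcal F_s$,*

$$\big(E\|\hat q_{\hat a}-q\|^2\big)^{1/2}\le(1+CK^{1/2-s})\big(E\|\tilde q-q\|^2\big)^{1/2}+C\sqrt{K/N}.$$

*Consequently, on $\mathcal F_s$, the minimax risk over TM estimators with data-driven poles is $1+o(1)$ times the minimax risk over all estimators.*

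*Proof.* Step 1 does not increase the error, so we may assume $\tilde q\in\mathcal F_s$. We have $E\|p-q\|^2\le E\|\tilde q-q\|^2+2MK/N$. It remains to estimate $\|\hat q_{\hat a}-p\|$.

If $p\ge\beta/2$, then $p$ is a bounded density, and Section 2 applies with $p$ in place of $q$. The role of $W$ is played by

$$\widetilde W=F-P_+p=\sum_{k\ge K}(W_k+q_k-\tilde q_k)z^k .$$

For any Taylor polynomial $u$ of $P_+p$, the triangle inequality and Young's convolution inequality give

$$\|T_{\overline{\widetilde W}}\,u\|\le L\sum_{k\ge K}k^{-s}|W_k|+\|\tilde q-q\|\sum_{k\ge K}|\tilde q_k| .$$

The first term has root mean square at most $CN^{-1/2}$, because $s>1$. The second is at most $CK^{1/2-s}\|\tilde q-q\|$. By Lemma 2.1, (2.4) and passage to the limit in $u$, the same bound holds for $\|\hat q_{\hat a}-p\|$, up to a constant factor.

In the other case, $\beta/2\le\|p-\tilde q\|_\infty\le\sqrt{2K}\,\|p-\tilde q\|$. Hence

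$$\|\hat q_{\hat a}-p\|\le LK^{-s}\le CK^{1/2-s}\big(\|p-q\|+\|\tilde q-q\|\big).$$

Combining the two cases proves the inequality. The minimax risk on $\mathcal F_s$ has the classical order $N^{-2s/(2s+1)}$ (see [3]). So the last assertion follows by taking $K=\lceil\ln N\rceil$ and an asymptotically minimax pilot. □

## 4. Comparison of the rates

Table I lists the exact worst-case orders on $\mathcal F_3$, which corresponds to the smoothness in [6, Theorem 3.2]. For $s=3$ the densities (3.7) are uniformly bounded in $C^3$, so the exponent $11/12$ is also exact under a bound on the third derivative.

**Table I.** Best possible order of the mean integrated squared error on $\mathcal F_3$.

| Poles | Information used to choose them | Order | Source |
|---|---|---|---|
| $\lfloor\sqrt N\rfloor$, subject to (1.1) | sample and density | $N^{-1/2}$ | Theorem 3.3; attained by $a=0$ |
| any number | sample only | $N^{-6/7}$ | classical; minimax constant by Theorem 3.6 |
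| at most $\sqrt N$ | sample and density | $N^{-11/12}$ | Theorem 3.2 |
| any number | sample and density | $N^{-1}$ | Theorem 3.1 |

Two cases are not settled here. For $N/\ln^2N<n<N-1$, Theorem 3.2 and monotonicity in $n$ determine the order only up to a factor $(\ln N)^{1/s}$. For densities that are not bounded away from zero, we have proved only the lower bound in part 3 of Theorem 3.1.

## Appendix A: Zeros of the noise

Let $q\in\mathcal Q$, $N\ge3$ and $1\le K\le n\le N/\ln^2N$. The function (3.8) is

$$U(z)=\int\kappa_z\,d\nu+N^{-1}(\gamma_0+\gamma_1z),\qquad \kappa_z(\zeta)=\frac{\bar\zeta^K}{1-\bar\zeta z}.$$

We use Jensen's formula together with small-ball estimates, as is usual for random analytic functions [14]. Put $r_t=1-1/t$ and $\sigma_t=\sqrt{t/N}$. For $|z|=r_t$ with $1\le t\le N$, we have $|\kappa_z|\le t$ and $E|\kappa_z(X_1)|^2\le Mt$. Bernstein's inequality gives

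$$\big(E|U(z)|^{15}\big)^{1/15}\le C\sigma_t. \tag{A1}$$

**Lemma A.1**
*There is an absolute constant $D$ with the following property. If $DK\le t\le n$, $|w|=|w'|=r_t$ and $|w-w'|\ge D/t$, then*

$$E|U(w)|^{-3/2}\le C\sigma_t^{-3/2},\qquad E|U(w)U(w')|^{-3/2}\le C\sigma_t^{-3}.$$

*Proof.* We estimate the characteristic function of $(U(w),U(w'))$ at $(\lambda,\lambda')\in\mathbb C^2\setminus\{0\}$. By symmetry, assume $|\lambda|\ge|\lambda'|$. Put $h=N^{-1}\operatorname{Re}(\bar\lambda\kappa_w+\bar\lambda'\kappa_{w'})$.

Write $w=r_te^{i\theta}$ and $\zeta=e^{i(\theta+y/t)}$ with $|y|\le1$. Then $1-\bar\zeta w=(1+iy)/t+O(t^{-2})$ and $|\zeta-w'|\ge(D-2)/t$. Differentiation gives

$$\frac{dh}{dy}=\frac{|\lambda|t}N\Big(\operatorname{Re}\frac{\omega}{(1+iy)^2}+O(1/D)\Big),$$

where $|\omega|=1$ and the implied constant is absolute. The argument of $(1+iy)^{-2}$ sweeps an interval of length $\pi$, and its modulus is at least $1/2$. So, for large $D$, there is a $y$-interval of fixed positive length on which $h$ is monotone and $|dh/dy|\asymp|\lambda|t/N$. Since $q\ge\beta$, a change of variables on this interval yields

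$$1-|Ee^{ih(X_1)}|=\min_\alpha E\big(1-\cos(h(X_1)-\alpha)\big)\ge\frac ct\min\Big(1,\frac{|\lambda|^2t^2}{N^2}\Big).$$

Therefore

$$|Ee^{ih(X_1)}|^N\le e^{-c\sigma_t^2(|\lambda|^2+|\lambda'|^2)}+e^{-cN/t}.$$

The Gaussian term contributes a factor bounded by $1$, whose integral over $\mathbb C^2$ is $CN^4|w-w'|^{-2}\le CN^6$. Since $N/t\ge\ln^2N$, the full characteristic function has $L^1$ norm at most

$$C\sigma_t^{-4}+CN^6e^{-c\ln^2N}\le C\sigma_t^{-4}.$$

By Fourier inversion, $(U(w),U(w'))/\sigma_t$ has a density bounded by $C$. The same argument with $\lambda'=0$ bounds the density of $U(w)/\sigma_t$, and likewise that of $U(w')/\sigma_t$. Both claims follow, because $|x|^{-3/2}\le1+|x|^{-3/2}\mathbf 1_{|x|\le1}$ and the last term is integrable over $\mathbb C$. □

**Proposition A.2**
*There is a random Blaschke product $A$ of degree at most $n/2$ that divides $U$ and satisfies (3.9).*

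*Proof.* Let $A_t$ be the Blaschke product formed from the zeros of $U$ in $|z|<r_t$, with $A_t=1$ for $t\le1$.

*Size of $A_t$.* Let $|z|=r_k$ with $k\ge K$, and let $(D+1)k\le t\le n$. Let $\tau$ be a Möbius map of $\mathbb D$ onto $r_t\mathbb D$ with $\tau(0)=z$. For $\xi\in\mathbb T$, direct calculation gives

$$|\tau(\xi)-\tau(-\xi)|\ge r_t-|z|\ge D/t .$$

The Green function of $r_t\mathbb D$ is at most that of $\mathbb D$. So the Poisson–Jensen formula gives

$$|A_t(z)|\le|U(z)|\exp\Big(-\frac12\int\ln|U(\tau(\xi))U(\tau(-\xi))|\,dm(\xi)\Big).$$

By Jensen's inequality and Lemma A.1, the third moment of the exponential factor is at most $C\sigma_t^{-3}$. Since $\frac1{15}+\frac13=\frac25$, Hölder's inequality and (A1) give

$$\big(E|A_t(z)|^{5/2}\big)^{4/5}\le Ck/t. \tag{A2}$$

*Degree of $A_t$.* For $DK\le t\le n/2$, Jensen's formula gives

$$\frac{\deg A_t}{2t}\le\int\ln\Big|\frac{U(r_{2t}\zeta)}{U(r_t\zeta)}\Big|\,dm .$$

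By Jensen's inequality, Hölder's inequality with exponents $3$ and $3/2$, (A1) and Lemma A.1, we obtain $E\exp(\deg A_t/(2t))\le C$. Thus

$$\mathbb P(\deg A_t>n/2)\le Ce^{-n/(4t)}. \tag{A3}$$

*Choice of radius.* Put $t_j=2^{-j}n$. Let $j^*$ be the least $j\ge1$ with $\deg A_{t_j}\le n/2$, and set $A=A_{t_{j^*}}$.

Fix $|z|=r_k$ with $k\ge K$, and let $j_1$ be the least $j\ge1$ with $t_j<(D+1)k$. For $1\le j\le j_1$ we have $\mathbb P(j^*\ge j)\le C\exp(-2^{j-3})$. This is trivial for $j=1$, and otherwise follows from (A3) at $t_{j-1}$.

On $\{j^*=j\}$ with $j<j_1$, apply (A2) and Hölder's inequality. On $\{j^*\ge j_1\}$, use $|A(z)|^2\le1\le Ck/t_{j_1}$. We conclude that

$$E|A(z)|^2\le C\sum_{j=1}^{j_1}\frac{2^jk}n\exp\big(-2^{j-3}/5\big)\le C\frac kn .\qquad\square$$
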